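# Linear Convergence Rates and Recovery of Regions for Regularization with a Sublinear Jump Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Tikhonov regularization of linear inverse problems with the penalty $\int_{J_u}|u^+-u^-|^q$, $0<q<1$, and a box constraint. The exact solution is an image with finitely many Lipschitz regions and edges away from the boundary. Its gray values are distinct and lie strictly inside the box. No source condition is assumed.

For the planar Radon transform, $q<2/3$, and piecewise smooth edges with corners and junctions of arbitrary non-zero angles, the minimizers for $\alpha\asymp\delta^{4/3}$ converge in $L^1$ with the rate $O(\delta)$. They have one region for each true region and a bounded number of further regions of diameter $O(\delta^{2/3})$. If $\alpha/\delta^{4/3}$ is a large constant, the further regions lie within distance $O(\delta^{2/3})$ of the vertices. For $q>2/3$ the linear rate fails with this choice of $\alpha$.

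Rates are also proved for planar operators that smooth by exactly $a\in(0,1)$ derivatives, if $q<1/(1+a)$. If the edges are smooth and disjoint, the choice $\alpha\asymp\delta$ gives the exact number of regions for small $\delta$. This holds for all $q<1$, in every dimension $n\ge2$, and for a class of finitely smoothing operators containing the Radon transform.

MSC: 65J20; 49Q20, 44A12, 94A08.

## 1 Introduction and Statement of the Results

The solution of an ill-posed equ $Au=v$ can be sparse because it has few non-zero coefficients, or because it consists of few regions of constant gray value. For the first notion, Grasmair [8] showed that the penalty $\sum_i|u_i|^q$ with $0<q<1$ produces sparse minimizers. Under a range condition, these converge in $l^1$ linearly in the noise level. The corresponding method for the second notion is the minimization of

$$\mathcal T(u):=\|Au-v^\delta\|^2+\alpha\mathcal R(u),\qquad \mathcal R(u):=\int_{J_u}|u^+-u^-|^q\,d\mathcal H^{n-1},$$

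where $J_u$ is the jump set of $u$ and $u^\pm$ are the traces on its two sides. We ask whether this method also converges linearly, and whether it finds the regions. The argument of [8] does not transfer, because it uses the finite dimension of the space spanned by the active coefficients. Here the unknown edges have infinitely many degrees of freedom.

The functional $\mathcal R$ was analysed in [10]. For related concave penalties in one-dimensional denoising, the number of jumps was bounded in [7]. Convergence of Mumford–Shah type regularization with perimeter penalties was shown in [14].

The known results on the geometry of reconstructions mainly concern the convex case $q=1$. Under a source condition the level sets converge in the Hausdorff sense [3, 11], but in the plane this condition already fails for the indicator function of a square. The closest result is due to De Castro, Duval and Petit [5]. They recover the exact number of shapes of a planar image with smooth contours, for operators with a $C^1$ kernel and under a non-degenerate source condition. For the planar Radon transform, the standard interpolation between $BV$ and $H^{-1/2}$ gives the $L^1$ rate $O(\delta^{2/3})$. We know of no earlier result that gives a linear rate, or a bounded number of regions as $\delta\to0$, for tomography of images with corners and junctions.

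We work in the following setting.

- $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain, $V$ is a Hilbert space, and $0<q<1$.
- $\mathcal T$ is minimized over all $u\in SBV(\Omega)$ with $\nabla u=0$ almost everywhere and $0\le u\le1$. Other bounds reduce to these by an affine change.
- For some $1\le r<n/(n-1)$, the operator $A\colon L^r(\Omega)\to V$ is linear and bounded. For some $a>0$ it satisfies $\|w\|_{-a}\le C\|Aw\|$ for all $w\in L^\infty(\Omega)$. Here $\|w\|_{-a}$ is the $H^{-a}(\mathbb R^n)$ norm of the extension of $w$ by zero.
- The data satisfy $\|v^\delta-Au^\dagger\|\le\delta$, and $u^\delta_\alpha$ is any minimizer of $\mathcal T$.

If $n=2$ and $\|Aw\|\asymp\|w\|_{-a}$ with $0<a<1$, then the Sobolev embedding allows $r=2/(1+a)$. The Radon transform, with values in $L^2(S^{n-1}\times\mathbb R)$, satisfies $\|Aw\|\asymp\|w\|_{-(n-1)/2}$ by [12, Thm. II.5.1]. It is therefore admissible with $a=(n-1)/2$ and $r=2n/(2n-1)$.

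**Definition 1.** A *cartoon* is a function $u^\dagger=\sum_{i=1}^Nc_i1_{E_i}$, where the $c_i\in(0,1)$ are pairwise distinct, the $E_i\subset\Omega$ are disjoint connected Lipschitz domains, and $\Gamma:=\Omega\setminus\bigcup_iE_i$ is a compact subset of $\Omega$.

It has *smooth edges* if $\Gamma$ is a finite disjoint union of closed connected $C^\infty$ hypersurfaces.

For $n=2$, it has *piecewise smooth edges* if $\Gamma$ is a finite union of compact embedded $C^\infty$ arcs that meet only at their endpoints and leave common endpoints in different directions. The endpoints are the *vertices*.

**Remark 2.** Minimizers exist by the compactness of $BV$ in $L^r$ and the closure and semicontinuity theorem in $SBV$ [2, Thm. 4.7]; see also [10].

If $u\in BV(\Omega)$ takes finitely many values, its *regions* are the indecomposable components of its level sets [1]. These are at most countably many. The perimeters of the components of a level set add up to its perimeter, and their essential boundaries lie in its essential boundary. In the plane, the essential diameter of an indecomposable set is at most half its perimeter. ■

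**Theorem 3 (Convergence Rates).** *Let $n=2$, $0<a<1$, $r=2/(1+a)$ and $q<1/(1+a)$. Let $u^\dagger$ be a cartoon with piecewise smooth edges. Put $\rho:=\delta^{1/(1+a)}$ and choose $\alpha\asymp\delta^2/\rho$. For small $\delta$, the function $u_\alpha^\delta$ takes finitely many values, and the following hold.*

1. *It has regions $E_1^\delta,\dots,E_N^\delta$ with values $c_1^\delta,\dots,c_N^\delta$ such that $|c_i^\delta-c_i|=O(\delta)$ and $|E_i^\delta\triangle E_i|=O(\rho^{3/2})$.*
2. *The number of further regions is bounded independently of $\delta$, and each of them has diameter $O(\rho)$.*
3. *We have*
$$\|u^\delta_\alpha-u^\dagger\|_{L^1}=O\big(\delta+\delta^{3/(2+2a)}\big).$$
*In particular, the rate is linear if $a\le1/2$.*

*Proof.* Given in Section 2. □

No method can be better than linear on this class, since changing one gray value by a small multiple of $\delta$ changes the data by at most $\delta$.

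**Theorem 4 (Tomography).** *Let $A$ be the planar Radon transform and $u^\dagger$ a cartoon with piecewise smooth edges. Let $\alpha=\lambda\delta^{4/3}$ with fixed $\lambda>0$.*

1. *If $q<2/3$, then $\|u^\delta_\alpha-u^\dagger\|_{L^1}=O(\delta)$. If in addition $\lambda$ is large enough, then for small $\delta$ all further regions lie within distance $O(\delta^{2/3})$ of the vertices.*
2. *If $2/3<q<1$, then the supremum of $\|u^\delta_\alpha-u^\dagger\|_{L^1}$ over all admissible data and minimizers is not $O(\delta)$.*

*Proof.* Given in Section 2. □

**Theorem 5 (Exact Recovery).** *Let $n\ge2$, let $a$, $r$ and $q$ be as in the general setting, and let $u^\dagger$ be a cartoon with smooth edges. Choose $\alpha\asymp\delta$. For small $\delta$, the function $u^\delta_\alpha$ has exactly $N$ regions $E_i^\delta$. Their values satisfy $|c_i^\delta-c_i|=O(\delta)$, and $|E_i^\delta\triangle E_i|\to0$. If $n=2$ and $a\le1/2$, then also $\|u^\delta_\alpha-u^\dagger\|_{L^1}=O(\delta)$.*

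*Proof.* Given in Section 2. □

The proofs combine two estimates for the jumps that do not follow a true edge. A calibration, cut off at the vertices, bounds the integral of $|u^+-u^-|^q$ over them. The second variation of $\mathcal T$ bounds the integral of $|u^+-u^-|^{q-2}$. Hölder's inequality then bounds their area, however small their heights are.

Measuring errors by the deficit of a calibration is a known technique; see [6] for partitions. Second order conditions were used for concave penalties in finite dimensions in [4, 13].

## 2 Proofs

We call the situation of Theorem 3 *Case P* and that of Theorem 5 *Case S*. In both cases we write

$$u:=u_\alpha^\delta,\qquad e:=u-u^\dagger,\qquad \rho:=\delta^{1/(1+a)},\qquad n':=\frac n{n-1},\qquad \sigma:=\frac{n'}r>1 .$$

Let $4d$ be the smallest distance between two of the numbers $0,c_1,\dots,c_N,1$. The noise level is always assumed small. Constants in $\lesssim$ do not depend on $\delta$, $v^\delta$ or $u$, and limits as $\delta\to0$ are uniform in $v^\delta$ and $u$.

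Jumps are oriented so that $[u]:=u^+-u^-\in(0,1]$ and $Du=[u]\nu_u\mathcal H^{n-1}\llcorner J_u$. For a set $F$ of finite perimeter, $\partial F$ is the part of its essential boundary inside $\Omega$, and $\operatorname{Per}(F):=\mathcal H^{n-1}(\partial F)$. Statements about jump points hold up to $\mathcal H^{n-1}$-null sets.

### The Deficit

Let $S$ be the set of vertices. Fix a Lipschitz function $\ell\colon\overline\Omega\to[0,1]$ that is smooth and positive off $S$ and equals $\operatorname{dist}(\cdot,S)$ near $S$. In Case S we take $\ell=1$. For each of the arcs or hypersurfaces $\gamma$ forming $\Gamma$, put

$$U_\gamma:=\{\operatorname{dist}(\cdot,\gamma)<\kappa\ell\},\qquad U'_\gamma:=\{\operatorname{dist}(\cdot,\gamma)<2\kappa\ell\}.$$

Because the arcs meet at non-zero angles, we can fix $\kappa>0$ so small that the following hold:

- The sets $U'_\gamma$ are pairwise disjoint and relatively compact in $\Omega$.
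- On $U'_\gamma$, the nearest point on $\gamma$ is unique and is not a vertex. The signed distance $s_\gamma$ is smooth there, with bounded derivatives.
- On $U'_\gamma$ we have $u^\dagger=c_k$ where $s_\gamma<0$ and $u^\dagger=c_l$ where $s_\gamma>0$. The indices depend on $\gamma$, and $j_\gamma:=c_l-c_k>0$.

Let $\tau_\gamma$ be the truncation of real numbers to $[c_k,c_l]$, and let $f_\gamma:=j_\gamma^{q-1}\tau_\gamma$. Choose $\chi_0\in C_c^\infty(-1,1)$ with $\chi_0(0)=1$ and $0\le\chi_0(t)\le1-t^2$ on $(-1,1)$. Choose a smooth non-decreasing $\chi_1$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define

$$\xi_\gamma:=\chi_0\Big(\frac{s_\gamma}{\kappa\ell}\Big)\,\chi_1\Big(\frac\ell\rho\Big)\,\nabla s_\gamma\quad\text{on }U_\gamma,$$

and $\xi_\gamma:=0$ elsewhere. This field is smooth and supported in $\{\ell\ge\rho\}$, and its derivatives of order $m$ are $O(\ell^{-m})$. The *deficit* is the measure

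$$\mu:=[u]^q\,\mathcal H^{n-1}\llcorner J_u-\sum_\gamma\xi_\gamma\cdot Df_\gamma(u).$$

Its density on $J_u$ is $[u]^q(1-\Theta)$. Here $\Theta=0$ outside the sets $U'_\gamma$. On $U'_\gamma$, with $h:=\tau_\gamma(u^+)-\tau_\gamma(u^-)$,

$$\Theta=\Big(\frac h{j_\gamma}\Big)^{1-q}\Big(\frac h{[u]}\Big)^q\,|\xi_\gamma|\,(\nabla s_\gamma\cdot\nu_u).\tag{1}$$

The first three factors lie in $[0,1]$, so $\mu\ge0$. Moreover $j_\gamma^{q-1}h\le h^q$ and $[u]^q-h^q\ge q([u]-h)$. Hence, on $U'_\gamma$,

$$\mu\ge q\,|D(u-\tau_\gamma(u))|\qquad\text{and}\qquad\mu\ge(1-|\xi_\gamma|)\,|Du|.\tag{2}$$

**Lemma 6.** *In both cases, and for every $q\in(0,1)$,*

$$\|Au-v^\delta\|+\|e\|_{-a}\lesssim\delta,\qquad\mu(\Omega)\lesssim\delta^2/\alpha,\qquad\|e\|_{L^1}\to0 .\tag{3}$$

*Proof.* Put $z_\gamma:=u-\tau_\gamma(u)$. On $U'_\gamma$ we have $f_\gamma(u)-f_\gamma(u^\dagger)=j_\gamma^{q-1}(e-z_\gamma)$. Integration by parts gives

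$$\mu(\Omega)=\mathcal R(u)-\sum_\gamma j_\gamma^q\int_\gamma\chi_1(\ell/\rho)\,d\mathcal H^{n-1}+\sum_\gamma j_\gamma^{q-1}\int(e-z_\gamma)\operatorname{div}\xi_\gamma .\tag{4}$$

Consider Case P. The first sum is $\mathcal R(u^\dagger)-O(\rho)$. Split $\operatorname{div}\xi_\gamma$ by a partition of unity subordinate to the sets $\{\ell\asymp2^{-k}\}$. By scaling, the $k$-th piece has $H^a$ norm $O(2^{ka})$. Only pieces with $2^{-k}\gtrsim\rho$ occur, so

$$\Big|\int e\operatorname{div}\xi_\gamma\Big|\lesssim\rho^{-a}\|e\|_{-a}.$$

To estimate the term with $z_\gamma$, let $\eta>0$ be small. Cover $\operatorname{supp}\xi_\gamma$ by balls $B\subset U'_\gamma$ with centres $x\in\operatorname{supp}\xi_\gamma$ and radii $s=\eta\ell(x)$. By Besicovitch's theorem, their overlap can be bounded independently of $\eta$.

Each $B$ contains a ball $B'$ of radius $s/4$ at distance at least $s/4$ from $\gamma$. On $B'$ the function $u^\dagger$ is constant, $|z_\gamma|\le|e|$, and $1-|\xi_\gamma|\ge c_\eta>0$. Poincaré's inequality gives

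$$\int_B|z_\gamma|\le Cs\,|Dz_\gamma|(B)+C\int_{B'}|e| .$$

On the unit ball, the compactness of $BV$ in $L^1$ gives for every $c>0$

$$\|w\|_{L^1}\le c\,|Dw|(B_1)+C_c\sup\Big\{\int w\varphi:\varphi\in C_c^\infty(B_1),\ \|\varphi\|_{H^a}\le1\Big\}.$$

Rescaling, we obtain

$$\int_{B'}|e|\le c_\eta s\,|Du|(B')+C_\eta s^{n/2-a}\|e\|_{-a}.$$

With (2), these estimates yield

$$\int_B|z_\gamma\operatorname{div}\xi_\gamma|\le C\eta\,\mu(B)+C_\eta\,\ell(x)^{n/2-a-1}\|e\|_{-a},$$

where $C$ does not depend on $\eta$. By comparison of volumes, at most $C_\eta$ balls have $\ell(x)\asymp2^{-k}$. We sum over the balls and fix $\eta$ so small that the terms with $\mu$ contribute at most $\mu(\Omega)/2$ to (4). This proves

$$\tfrac12\mu(\Omega)\le\mathcal R(u)-\mathcal R(u^\dagger)+C\rho+C\rho^{-a}\|e\|_{-a}.$$

In Case S the first sum in (4) equals $\mathcal R(u^\dagger)$, and only the scale $\ell=1$ occurs. The same argument then gives this inequality with $C\|e\|_{-a}$ in place of the last two terms.

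In both cases the error terms are at most $C(\delta^2+\delta\|e\|_{-a})/\alpha$. Thus $\mathcal T(u)\le\mathcal T(u^\dagger)$ implies

$$\|Au-v^\delta\|^2+\tfrac\alpha2\mu(\Omega)\lesssim\delta^2+\delta\|e\|_{-a}\lesssim\delta^2+\delta\|Au-v^\delta\| .$$

The first two claims follow. Finally, $|Du|(\Omega)\le\mathcal R(u)\le\mathcal R(u^\dagger)+\delta^2/\alpha$ is bounded, so the third claim follows by compactness. □

### Sparsity

**Lemma 7.** *The function $u$ takes finitely many values. If $F$ is a union of regions, then*

$$\int_{\partial F}[u]^{q-2}\,d\mathcal H^{n-1}\lesssim\frac{|F|^{2/r}}\alpha\qquad\text{if }0<u<1\text{ on }F,\tag{5}$$

$$\int_{\partial F}[u]^{q-1}\,d\mathcal H^{n-1}\lesssim\frac{\delta\,|F|^{1/r}}\alpha\qquad\text{if }u=0\text{ on }F\text{ or }u=1\text{ on }F.\tag{6}$$

*Proof.* Let $w$ be such that $u\pm tw$ is admissible for small $t$, with $J_w\subset J_u$ and $|w^+-w^-|\le C_w[u]$. For $|s|\le1$ the binomial series gives $(1+s)^q+(1-s)^q\le2-q(1-q)s^2$. Therefore $\mathcal T(u+tw)+\mathcal T(u-tw)\ge2\mathcal T(u)$ implies

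$$q(1-q)\,\alpha\int_{J_u}[u]^{q-2}|w^+-w^-|^2\,d\mathcal H^{n-1}\le2\|Aw\|^2.\tag{7}$$

This applies to $w=\psi(u)$ for all $\psi\in C_c^1(0,1)$. Since $[u]^{2-q}\le[u]^q$, the Cauchy–Schwarz inequality gives

$$|Dw|(\Omega)^2\lesssim\alpha^{-1}\mathcal R(u)\|w\|_{L^r}^2 .$$

The embedding of $BV$ into $L^r$ is compact, so the functions $\psi(u)$ form a finite-dimensional space. Hence the essential range of $u$ is finite.

If $F$ is a union of regions, then $\partial F\subset J_u$, and the jumps of $u$ are bounded away from zero. Taking $w=1_F$ in (7) gives (5).

If $u=0$ on $F$, then $u+t1_F$ is admissible for small $t>0$ and lowers every jump on $\partial F$ by $t$. Differentiation at $t=0$ gives

$$q\alpha\int_{\partial F}[u]^{q-1}\,d\mathcal H^{n-1}\le2\|Au-v^\delta\|\,\|A1_F\|,$$

and (6) follows from (3). The case $u=1$ is symmetric. □

For $\varepsilon>0$, call a jump point *regular* if $\Theta>1-\varepsilon$ there. Let $J^*$ be the set of all other jump points. Then

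$$[u]^q\,\mathcal H^{n-1}\llcorner J^*\le\mu/\varepsilon .\tag{8}$$

At a regular point $x\in U_\gamma$, every factor in (1) exceeds $1-\varepsilon$. Consequently

$$|u^--c_k|,\qquad|u^+-c_l|,\qquad\operatorname{dist}(x,\gamma),\qquad|\nu_u-\nabla s_\gamma|$$

tend to zero with $\varepsilon$, uniformly in $x$, $u$ and $\delta$. We require the first two to be smaller than $d$.

Since $E_i$ is a Lipschitz domain, there is $Y_i\in C_c^\infty(\Omega;\mathbb R^n)$ whose scalar product with the outer normal of $E_i$ is at least $2$ on $\Gamma\cap\overline{E_i}$ [9, Lemma 1.5.1.9]. Let $F$ be a union of regions on which $|u-c_i|<d$. At a regular point of $\partial F$, the nearby edge borders $E_i$, and the outer normal $\nu_F$ is close to that of $E_i$. Thus $Y_i\cdot\nu_F\ge1$ there if $\varepsilon$ is small. The identity $\int_{\partial F}Y_i\cdot\nu_F=\int_F\operatorname{div}Y_i$ and the Sobolev inequality in $\Omega$ now give

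$$|F|^{1/n'}+\operatorname{Per}(F)\le C_0\big(\mathcal H^{n-1}(\partial F\cap J^*)+|F|\big),\tag{9}$$

with $C_0$ independent of $\varepsilon$.

Choose connected Lipschitz domains $K_i\Subset E_i$ with $C_0(2|E_i\setminus K_i|)^{1/n}\le1/2$. Then fix $\varepsilon$ so small that, in addition, no $K_i$ contains a regular point.

We call a union $F$ of regions *minor* if one of the following holds:

- (a) For some $i$, we have $|u-c_i|<d$ on $F$ and $|F\cap K_i|\le|K_i|/2$.
- (b) On $F$ we have $0<u<1$ and $|u-c_i|\ge d$ for all $i$.
- (c) $u=0$ on $F$, or $u=1$ on $F$.

**Lemma 8.** *In Case S, every minor set is a null set. In Case P, every minor set $F$ of positive measure satisfies*

$$|F|\asymp\rho^2,\qquad\operatorname{Per}(F)\lesssim\rho,\qquad\mu(\partial F)\gtrsim\rho .\tag{10}$$

*Proof.* Let $m:=|F|^{1/n'}>0$. We first show that

$$m+\operatorname{Per}(F)\lesssim\mathcal H^{n-1}(\partial F\cap J^*).\tag{11}$$

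For types (b) and (c) we have $\partial F\subset J^*$ and $F\subset\{|e|\ge d\}$. The measure of the last set tends to zero, so (11) is the relative isoperimetric inequality in $\Omega$.

For type (a), the relative isoperimetric inequality in $K_i$ gives $|F\cap K_i|\lesssim\mathcal H^{n-1}(\partial F\cap J^*)$. Also $F\setminus K_i\subset(E_i\setminus K_i)\cup\{|e|\ge d\}$, and hence

$$C_0|F\setminus K_i|\le C_0(2|E_i\setminus K_i|)^{1/n}\,m\le m/2 .$$

Thus (11) follows from (9).

We now combine (11) with (5), (6) and (8). Using $[u]\le1$ for the left-hand estimates and Hölder's inequality on $\partial F\cap J^*$ for the right-hand ones, we get

$$m\lesssim\operatorname{Per}(F)\lesssim\frac{m^{2\sigma}}\alpha,\qquad m\lesssim\mu(\partial F)^{1-q/2}\Big(\frac{m^{2\sigma}}\alpha\Big)^{q/2}\qquad\text{for (a) and (b)},$$

$$m\lesssim\operatorname{Per}(F)\lesssim\frac{\delta m^\sigma}\alpha,\qquad m\lesssim\mu(\partial F)^{1-q}\Big(\frac{\delta m^\sigma}\alpha\Big)^{q}\qquad\text{for (c)}.$$

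In Case S we have $\alpha\asymp\delta$ and $\mu(\Omega)\lesssim\delta$. The right-hand estimates give $m\lesssim\delta^{1-q}m^{q\sigma}\lesssim\delta^{1-q}m^q$, that is, $m\lesssim\delta$. The left-hand ones give $m\gtrsim\delta^{1/(2\sigma-1)}$. Since $\sigma>1$, this is impossible for small $\delta$.

In Case P we have $\sigma=1+a$, $\delta=\rho^\sigma$, $\alpha\asymp\rho^{2\sigma-1}$ and $\mu(\Omega)\lesssim\rho$. The left-hand estimates give $m\gtrsim\rho$. The right-hand ones give

$$(m/\rho)^{1-q\sigma}\lesssim\big(\mu(\partial F)/\rho\big)^{1-q}\lesssim1 .$$

Since $q\sigma<1$, we conclude that $m\asymp\rho$ and $\mu(\partial F)\gtrsim\rho$. The bound for $\operatorname{Per}(F)$ follows from the left-hand estimates. □

**The main regions.** The set $\{|u-c_i|<d\}$ fills $K_i$ up to a set of measure $o(1)$. One of its regions covers more than half of $K_i$. Otherwise all of them would be minor and so have measure $o(1)$. A finite union of them would then cover between a quarter and a half of $K_i$, contradicting Lemma 8.

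Call this region $E_i^\delta$ and its value $c_i^\delta$. All further regions can be grouped into $N+3$ minor sets. In Case S there are therefore no further regions.

In Case P, the further regions have total area $O(\rho^2)$. Each of them is minor and has area $\gtrsim\rho^2$, so their number is bounded. By (10) and the trace inequality on $\partial\Omega$, each has perimeter $O(\rho)$ in $\mathbb R^2$, and hence diameter $O(\rho)$. This proves Item 2 of Theorem 3. In both cases $\|e\|_{L^1}\to0$ implies $|E_i^\delta\triangle E_i|\to0$.

**The gray values.** Let $J^\sharp$ be the union of $J^*$ and the boundaries of all further regions. Jumps between two main regions have height at least $2d$. Thus (3), (8) and (10) give

$$\mathcal H^{n-1}(J^\sharp)\lesssim\delta^2/\alpha .\tag{12}$$

All jumps in $K_i$ belong to $J^\sharp$. The relative isoperimetric inequality therefore yields $|K_i\setminus E_i^\delta|\lesssim(\delta^2/\alpha)^{n'}\lesssim\delta$. Testing $e$ with a fixed $\varphi\in C_c^\infty(K_i)$ of integral one, we obtain

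$$|c_i^\delta-c_i|\le\Big|\int e\varphi\Big|+C|K_i\setminus E_i^\delta|\lesssim\delta .\tag{13}$$

### Convergence Rates

Let $n=2$ and $a<1$, in either case. Put

$$\bar u:=\sum_ic_i^\delta1_{E_i},\qquad W:=\{u\ne\bar u\}.$$

We know that

$$|W|\to0,\qquad\|u-\bar u\|_{-a}\lesssim\rho^{1+a},\qquad\mu(\Omega)+\mathcal H^1(J^\sharp)\lesssim\rho .\tag{14}$$

On $U_\gamma$ we use coordinates $(x,y)$, where $x\in(0,L)$ is the arc length parameter of the nearest point on $\gamma$ and $y=s_\gamma$. If $\kappa$ was chosen small, the set of points of $U_\gamma$ with given $x$ is a segment. We call it the *line* at $x$.

**Lemma 9.** *For each $\gamma$ there are a set $Z\subset(0,L)$ with $|(0,L)\setminus Z|\lesssim\rho$ and a function $g\colon Z\to(-\rho,\rho)$ with $\int_Zg^2\lesssim\rho^3$ such that the following holds. Up to a set of area $O(\rho^2)$, the set $W$ is the union, over all $\gamma$ and all $x\in Z$, of the segments between $(x,0)$ and $(x,g(x))$.*

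*Proof.* **Step 1: counting jumps on lines.** We use the slicing theory of $BV$ functions [2, Sect. 3.11]. At a point of $(J_u\setminus J^\sharp)\cap U_\gamma$, the normal is close to $\nabla s_\gamma$, and $u$ jumps from $c_k^\delta$ to $c_l^\delta$ as $y$ increases. On almost every line, two such points are thus separated by a point of $J^\sharp$. Write $U(I)$ for the union of the lines at $x\in I$. For every Borel set $I\subset(0,L)$, the area formula gives

$$\mathcal H^1(J_u\cap U(I))\lesssim|I|+\mathcal H^1(J^\sharp\cap U(I))\lesssim|I|+\rho .\tag{15}$$

**Step 2: averages across the edge.** Fix $K$ such that the rectangle $(K\rho,L-K\rho)\times(-2\rho,2\rho)$ lies in $U_\gamma$. For fixed $\chi\in C_c^\infty(-2,2)$ and $x\in(K\rho,L-K\rho)$, let

$$G_\chi(x):=\int(u-\bar u)(x,y)\,\chi(y/\rho)\,dy .$$

We claim that

$$\int G_\chi^2\,dx\lesssim\rho^3 .\tag{16}$$

Divide $(K\rho,L-K\rho)$ into intervals $I$ of length between $\rho$ and $2\rho$. Put $p_I:=\mu(U(I))+\mathcal H^1(J^\sharp\cap U(I))$, so that $\sum_Ip_I\lesssim\rho$.

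The function $\bar u$ does not depend on $x$. Hence the variation of $G_\chi$ is controlled by the component of $Du$ orthogonal to $\nabla s_\gamma$. At regular points, (1) shows that the density of $\mu$ is $\gtrsim|\nu_u-\nabla s_\gamma|^2$. The Cauchy–Schwarz inequality and (15) therefore give

$$\operatorname*{ess\,osc}_IG_\chi\lesssim p_I+(\rho\,p_I)^{1/2}\lesssim(\rho\,p_I)^{1/2}.$$

Next let $\varphi_I\in C_c^\infty(I)$ be probability densities with $|\varphi_I|\lesssim\rho^{-1}$ and $|\varphi_I'|\lesssim\rho^{-2}$. Put $b_I:=\int G_\chi\varphi_I$ and $b^2:=\sum_Ib_I^2$. Then $b^2=\int_\Omega(u-\bar u)\Psi$, where $\Psi$ is $\sum_Ib_I\varphi_I(x)\chi(y/\rho)$ divided by the Jacobian of the coordinates.

We have $\|\Psi\|_{L^2}\lesssim b$ and $\|\Psi\|_{H^1}\lesssim b/\rho$, so $\|\Psi\|_{H^a}\lesssim\rho^{-a}b$. By (14), $b\lesssim\rho$. Thus

$$\int G_\chi^2\lesssim\rho\sum_I(b_I^2+\rho\,p_I)\lesssim\rho^3,$$

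which is (16).

**Step 3: good lines.** Let $Z$ consist of those $x\in(K\rho,L-K\rho)$ whose line misses $J^\sharp$ and contains a jump with $|y|<\rho$. The parameters of the lines that meet $J^\sharp$ have measure $O(\rho)$.

Suppose that a line has no jump with $|y|<\rho$, so that $u$ is constant there. Take probability densities $\chi_+\in C_c^\infty(0,1)$ and $\chi_-\in C_c^\infty(-1,0)$. Then

$$|G_{\chi_+}(x)-G_{\chi_-}(x)|=\rho\,(c_l^\delta-c_k^\delta)\ge2d\rho .$$

By (16), this happens on a set of measure $O(\rho)$. Hence $|(0,L)\setminus Z|\lesssim\rho$.

For $x\in Z$ the line contains exactly one jump. It lies at some $y=g(x)$ and leads from $c_k^\delta$ to $c_l^\delta$. If $\chi=1$ on $[-1,1]$, then $|G_\chi(x)|=(c_l^\delta-c_k^\delta)|g(x)|$. So (16) gives $\int_Zg^2\lesssim\rho^3$.

**Step 4: the rest of $W$.** Let $W_0\subset W$ be the union of the segments in the statement, and write $D:=\operatorname{dist}(\cdot,\Gamma)$. A point of $W\setminus W_0$ with $D<2\rho$ lies within distance $O(\rho)$ of a vertex or on a line with $x\notin Z$. These points have total area $O(\rho^2)$.

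Let $\zeta:=\min\{1,(D/\rho-1)_+\}$. A jump of $u$ with $D>\rho$ lies in $J^\sharp$ or on a line with $x\notin Z$. Moreover $D<\rho$ on $W_0$. By (14) and (15),

$$\operatorname{TV}(\zeta1_W)\le\mathcal H^1(J_u\cap\{D>\rho\})+\rho^{-1}|W\cap\{\rho<D<2\rho\}|\lesssim\rho .$$

Since $|W|\le|\Omega|/2$, the Sobolev–Poincaré inequality gives $|W\cap\{D\ge2\rho\}|\le\|\zeta1_W\|_{L^2}^2\lesssim\rho^2$. □

*Proof (of Theorems 3 and 5).* The claims on the number of regions and on the gray values were proved above. For $n=2$ and $a<1$, Lemma 9 and the Cauchy–Schwarz inequality give $|W|\lesssim\rho^{3/2}$. The set $E_i^\delta\triangle E_i$ is contained in the union of $W$ and the further regions, so its area is $O(\rho^{3/2})$. Finally, by (13),

$$\|e\|_{L^1}\le\|\bar u-u^\dagger\|_{L^1}+|W|\lesssim\delta+\delta^{3/(2+2a)} .\qquad□$$

### Tomography

For the planar Radon transform we have $a=1/2$ and $r=4/3$. Moreover, by [12, Sect. II.1], there is $c>0$ with

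$$\langle Aw,Aw'\rangle=c\iint\frac{w(x)\,w'(y)}{|x-y|}\,dx\,dy .\tag{17}$$

*Proof (of Theorem 4, Item 1).* The rate is a special case of Theorem 3.

To locate the further regions, let $\lambda\ge1$ and apply all previous results with the larger noise bound $\alpha^{3/4}$ in place of $\delta$. Then $\rho=\alpha^{1/2}$, all constants are independent of $\lambda$, and the actual noise level satisfies $\delta^2=\lambda^{-3/2}\rho^3$. We show that the deficit is small away from the vertices.

**Step 1: two integrals over $W$.** Let $\varrho:=\max\{\rho,\operatorname{dist}(\cdot,S)\}$. For $j\ge0$ define $\beta_j$ by

$$|W\cap\{2^j\rho\le\varrho<2^{j+1}\rho\}|=2^{j/2}\rho^2\beta_j .$$

The segments of Lemma 9 that meet the $j$-th shell have parameters in a set of length $O(2^j\rho)$. These parameter sets have bounded overlap. So Lemma 9 and the Cauchy–Schwarz inequality give $\sum_j\beta_j^2\lesssim1$. For $M\ge2$ it follows that

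$$\int_{W\cap\{\varrho\ge M\rho\}}\frac{dx}{\varrho(x)}\lesssim\frac\rho{\sqrt M}.\tag{18}$$

If $x$ lies in the $j$-th shell and $y$ in the $k$-th, then

$$\frac{|\log(\varrho(x)/\varrho(y))|}{|x-y|}\lesssim\frac{1+|j-k|}{2^{\max\{j,k\}}\rho}.$$

Therefore

$$\iint_{W\times W}\frac{|\log(\varrho(x)/\varrho(y))|}{|x-y|}\,dx\,dy\lesssim\rho^3\sum_{j,k}(1+|j-k|)\,2^{-|j-k|/2}\beta_j\beta_k\lesssim\rho^3 .\tag{19}$$

**Step 2: a competitor.** From now on, $o(\cdot)$ refers to $\delta\to0$ with $M$ fixed. Let $\hat u$ arise from $u$ by replacing each value $c_i^\delta$ with $c_i$. Then

$$\|\hat u-u\|_\infty\lesssim\rho^{3/2},\qquad|\hat u-u^\dagger|\le1_W .$$

For $M\rho\le t\le M^2\rho$, let $B_t$ be the union of the discs of radius $t$ around the vertices. Put $e_t:=(\hat u-u^\dagger)1_{B_t}$. The function $u^\dagger+e_t$ is admissible.

By (15), $\mathcal H^1(J_u\cap B_t)\lesssim M^2\rho$. So replacing $u$ with $\hat u$ inside $B_t$ changes the penalty there by $o(\rho)$. Write $\mathcal R_w$ for the measure $|w^+-w^-|^q\mathcal H^1\llcorner J_w$. For almost every $t$,

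$$\mathcal R(u)-\mathcal R(u^\dagger+e_t)\ge(\mathcal R_u-\mathcal R_{u^\dagger})(\Omega\setminus B_t)-\mathcal H^1(W\cap\partial B_t)-o(\rho).$$

On the other hand, put $w_t:=e-e_t$. Minimality of $u$ gives

$$\alpha\big(\mathcal R(u)-\mathcal R(u^\dagger+e_t)\big)\le-\|Aw_t\|^2+2\langle Aw_t,v^\delta-Au^\dagger\rangle-2\langle Ae_t,Aw_t\rangle\le\delta^2-2\langle Ae_t,Aw_t\rangle .$$

We have $w_t=(\hat u-u^\dagger)1_{\Omega\setminus B_t}+(u-\hat u)$. By (17), the second summand contributes $O(t^2\rho^{3/2})=o(\rho^3)$ to the last scalar product. Since $\alpha=\rho^2$, we arrive at

$$(\mathcal R_u-\mathcal R_{u^\dagger})(\Omega\setminus B_t)\le\frac\rho{\lambda^{3/2}}+\mathcal H^1(W\cap\partial B_t)+\frac C{\rho^2}\int_{W\cap B_t}\int_{W\setminus B_t}\frac{dy\,dx}{|x-y|}+o(\rho).$$

**Step 3: averaging over the radius.** We average over $t=\rho M^s$, where $s$ has the density $\chi_1'$. The average of $1_{\Omega\setminus B_t}$ is

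$$\omega:=\chi_1\Big(\frac{\log(\varrho/\rho)}{\log M}\Big).$$

This function is smooth, vanishes on $B_{M\rho}$, equals $1$ outside $B_{M^2\rho}$, and satisfies $|\nabla\omega|\lesssim1/\varrho$.

By the coarea formula, the average of $\mathcal H^1(W\cap\partial B_t)$ is $\int_W|\nabla\omega|$. The average of $1_{B_t}(x)1_{\Omega\setminus B_t}(y)$ is at most

$$|\omega(x)-\omega(y)|\lesssim\frac{|\log(\varrho(x)/\varrho(y))|}{\log M}.$$

Thus (18) and (19) give

$$\int\omega\,d(\mathcal R_u-\mathcal R_{u^\dagger})\le\Big(\lambda^{-3/2}+\frac C{\log M}+o(1)\Big)\rho .$$

**Step 4: conclusion.** We have $\chi_1(\ell/\rho)=1$ on the support of $\omega$. Integration by parts, as in (4), gives

$$\int\omega\,d\mu=\int\omega\,d(\mathcal R_u-\mathcal R_{u^\dagger})+\sum_\gamma\int\big(f_\gamma(u)-f_\gamma(u^\dagger)\big)\operatorname{div}(\omega\xi_\gamma).$$

Here $|f_\gamma(u)-f_\gamma(u^\dagger)|\lesssim1_W+\rho^{3/2}$ and $|\operatorname{div}(\omega\xi_\gamma)|\lesssim\varrho^{-1}1_{\{\varrho\ge M\rho\}}$. By (18), the last sum is $O(\rho/\sqrt M+\rho^{3/2})$. Hence

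$$\mu(\Omega\setminus B_{M^2\rho})\le\Big(\lambda^{-3/2}+\frac C{\log M}+o(1)\Big)\rho .$$

By (10), every further region $F$ satisfies $\mu(\partial F)\ge c\rho$, with $c>0$ independent of $\lambda$ and $M$. For large $\lambda$ and $M$ and small $\delta$, the set $\partial F$ must therefore meet $B_{M^2\rho}$. Since $F$ has diameter $O(\rho)$, the claim follows. □

*Proof (of Theorem 4, Item 2).* Suppose that $\|e\|_{L^1}\le C_1\delta$ for all small $\delta$, all admissible data and all minimizers.

Let $w_k(x):=\varphi(x)\cos(kx_1)$ with $0\ne\varphi\in C_c^\infty(\Omega)$. By (17), $A^*A$ acts as a constant multiple of the Fourier multiplier $|\xi|^{-1}$. Hence $\|A^*Aw_k\|_\infty\lesssim k^{-1}$, while $\|Aw_k\|\gtrsim k^{-1/2}$. Also by (17), $A^*A$ is bounded on $L^\infty(\Omega)$. Taking $k$ large, approximating $w_k$ uniformly and normalizing, we find a step function $w$ on a finite square grid with

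$$\|Aw\|=1,\qquad\|A^*Aw\|_\infty\le\frac1{4C_1}.$$

Take the data $v^\delta:=A(u^\dagger+\delta w)$. Then

$$\|Au-v^\delta\|^2=\|Ae\|^2-2\delta\int e\,A^*Aw+\delta^2\ge\|Ae\|^2+\delta^2/2 .$$

Let $\tilde u$ be the truncation of $u+\delta w$ to $[0,1]$. It differs from $u+\delta w$ by $O(\delta)$, and only on the set $\{|e|\ge d\}$, whose measure tends to zero. Since $\|Ae\|\lesssim\delta$ by Lemma 6,

$$\|A\tilde u-v^\delta\|^2=\|Ae\|^2+o(\delta^2).$$

Moreover $\mathcal R(\tilde u)\le\mathcal R(u)+\delta^q\mathcal R(w)$, and $\alpha\delta^q=o(\delta^2)$ because $q>2/3$. Thus $\mathcal T(\tilde u)<\mathcal T(u)$ for small $\delta$, a contradiction. □

## 3 Summary

The linear rate of sublinear $l^q$ regularization has a counterpart for cartoons with unknown edges. In planar tomography with $q<2/3$ and $\alpha$ a large multiple of $\delta^{4/3}$, every cartoon with piecewise smooth edges is reconstructed with $L^1$ error $O(\delta)$. Outside discs of radius $O(\delta^{2/3})$ around the vertices, the reconstruction has no additional regions. The exponent $2/3$ cannot be increased for this parameter choice. For smooth disjoint edges and $\alpha\asymp\delta$, no additional regions occur at all for small $\delta$, for any $q<1$ and any dimension $n\ge2$.

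We have not decided whether additional regions actually appear at the vertices, or whether another parameter choice gives the linear rate for $q\ge2/3$ when corners are present. The computation of global minimizers is not addressed.
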